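# The Price of Faithful Group Data Valuation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Faithful Group Shapley Value (FGSV) of Lee, Liu, Tang and Zhang pays a data owner the same amount however it divides its data among shell companies. We ask how much incentive to *withhold* data this guarantee forces. For monotone utilities on $n$ points, withholding can multiply an FGSV payment by nearly $2^n$. We prove that the smallest factor attainable by a faithful valuation satisfying the null player, symmetry and efficiency axioms is $\Theta(\sqrt n)$. With polynomially many utility evaluations it is $\Theta(n)$. The price disappears if we require only that shell companies never gain. We propose the Record Group Shapley Value, which extends Data Shapley, trains only on unions of whole datasets, and is exactly immune to every combination of splitting and withholding. A variant also coincides with FGSV on all submodular utilities, and we show that any such variant needs exponentially many evaluations.

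## 1 Introduction

Data Shapley [2, 3] divides the performance of a model among its training points. When the points belong to different owners, the usual extension treats each owner as one player, giving the Group Shapley Value (GSV) [4]. Lee, Liu, Tang and Zhang [1] showed that an owner can raise its GSV by registering as several shell companies. They proposed a *faithfulness* axiom to prevent this. Together with the Shapley axioms, it singles out FGSV, the sum of the Shapley values of an owner's points.

An owner also decides which points to submit. Under GSV it never loses by submitting more useful data, but under FGSV it can. Table 1 gives a four-point example. Section 4 gives an estimation problem in which owners with arbitrarily many observations submit one each in equilibrium.

| Owner and report | GSV | FGSV | RGSV (this paper) |
|---|---|---|---|
| $A$, honest | 1/2 | 1/6 | 1/2 |
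| $A$, withholds one point | 1/2 | **1/3** | 1/3 |
| $B$, honest | 1/2 | 5/6 | 1/2 |
| $B$, forms two shells | **2/3** | 5/6 | 1/2 |

*Table 1: Each owner has two points. Utility is 1 given both of $B$'s points and at least one of $A$'s, and 0 otherwise. Profitable attacks are in bold.*

The qualitative tension is known. Yokoo et al. [5] observed that valuing an agent's skills separately defeats false names but can reward hiding skills. They and Ohta et al. [6] developed skill-level solution concepts against both. In cost sharing, the analogue of FGSV is the discrete Aumann–Shapley method, which is immune to merging and splitting [7] but is not demand monotonic [8].

In data valuation, Zheng et al. [9] attack summed Shapley values by changing the data between retraining runs. Their remedy pays each owner its GSV, so it remains open to shell companies. Sim et al. [10] study truthful submission under source-level semivalues. Burnat and Davidson [11] obtain false-name resistance by clustering, which needs outside evidence of ownership to handle pure splits.

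To our knowledge, nobody has asked **how large a reward for withholding is forced by faithfulness itself**. We show that the answer is a factor of $\Theta(\sqrt n)$ (Theorem 1), or $\Theta(n)$ at polynomial cost (Theorem 4).

We then show that defending against shell companies does not require paying this price. The **Record Group Shapley Value (RGSV)** makes full submission under one name a dominant strategy for every monotone utility (Theorem 2). It distributes the whole utility, pays nothing to null groups, and needs no evidence of ownership. Finally, FGSV can be kept unchanged on submodular utilities and repaired elsewhere (Theorem 3), but only at exponential cost (Theorem 5). All proofs are in Appendix A.

## 2 Preliminaries: group valuations and strategic owners

**Utilities.** At most $n$ points can be submitted. A utility $U:2^{[n]}\to\mathbb R$ satisfies $U(\varnothing)=0$ and is **monotone** throughout. Monotonicity holds, for example, if the platform trains on the best subset of what it receives.

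Let $N\subseteq[n]$ be the submitted set. A point $i\in N$ is *null in $N$* if $U(X\cup\{i\})=U(X)$ for all $X\subseteq N$. Write $E(N)$ for the points of $N$ that are not null in $N$. For a vector $x$, write $x(S)=\sum_{i\in S}x_i$.

**Group valuations.** Let $\mathrm{SV}^N(i)$ be the Shapley value of $i$ for $U$ restricted to $N$, and let $\mathrm{FGSV}^N(S)=\sum_{i\in S}\mathrm{SV}^N(i)$. Given a partition $\Pi$ of $N$, GSV is the Shapley value of the game whose players are the groups of $\Pi$.

**Definition 1 (Valuation).** A *valuation* assigns payments $\nu_\Pi(S)\ge0$ to the groups $S\in\Pi$. It depends on $U$ only through subsets of $N$, and it satisfies:

1. **Null player:** a group whose points are all null in $N$ receives 0.
2. **Symmetry:** payments are invariant under relabelling the points.
3. **Efficiency:** payments sum to $U(N)$.

It is *faithful* [1] if $\nu_{\Pi_1}(S)=\nu_{\Pi_2}(S)$ for any two partitions of $N$ containing $S$. It is *junk-invariant* if deleting a point that is null in $N$ changes no owner's payment.

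We do not impose linearity, since adding it to faithfulness leaves only FGSV [1, Theorem 1].

**Definition 2 (Attacks).** In an *attack*, the owner of $G\in\Pi$ submits only a subset $S\subseteq G$ and divides it among any number of shells. The other groups are unchanged. The *incentive ratio* of $\nu$, a term we take from [12], is the least $\rho$ such that the shells always receive at most $\rho\,\nu_\Pi(G)$ in total. We call $\nu$ *attack-proof* if $\rho=1$.

**Withholding issue with FGSV.** FGSV is attack-proof on submodular utilities (Appendix A.5). When owners complement each other, it can fail badly.

**Proposition 1 (Withholding attack).**

(a) *FGSV has incentive ratio at least $2^n/(n+1)^2$.*

(b) *Let the utility be a fixed bounded nondecreasing function $\bar U(s_1,\dots,s_K)$ of the numbers of points from $K\ge2$ owners. Put*
$$U^*=\sup\bar U,\qquad \ell_k=U^*-\sup\{\bar U(s):s_k=0\},\qquad L=\textstyle\sum_k\ell_k,$$
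*and suppose $L>U^*$. For every $\varepsilon>0$ there is a $B$, independent of how many points the owners hold, with the following property. When the owners choose the $s_k$ and are paid by FGSV, every mixed Nash equilibrium satisfies*
$$\mathbb P\big(\min_k s_k\ge B\big)\le U^*/L+\varepsilon .$$

If every owner is indispensable, then $U^*/L=1/K$. So with probability at least $1-1/K-\varepsilon$, some owner submits a bounded sample, although data cost nothing.

## 3 Our method

### 3.1 The price of faithfulness

**Theorem 1.**

(a) *A valuation has incentive ratio at least $\lfloor\sqrt n\rfloor/2$ if it is faithful, or junk-invariant, or equal to FGSV on all unanimity utilities $\mathbf 1\{X\supseteq T\}$.*

(b) *Some faithful, junk-invariant valuation has incentive ratio at most $2\sqrt n$.*

(c) *Some faithful, junk-invariant valuation has incentive ratio at most $8\sqrt n$ and equals FGSV whenever $U$ is submodular on $N$.*

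The lower bound also affects the trained model. Its proof gives, for every faithful valuation, a market in which each best response of one owner to honest competitors leaves at most a $3/\lfloor\sqrt n\rfloor$ fraction of the utility.

For the upper bound, consider dividing $U(N)$ equally over $E(N)$. An attack on this rule gains more than a factor $\sqrt n$ only if fewer than $\sqrt n$ points remain non-null. We pay a bonus to a small set that meets every such attacker. Call $C\subseteq N$ *closed* if $E(C)=C$. A *kernel* of $N$ is inclusion-maximal among the closed subsets of size at most $\sqrt n$. One exists because $\varnothing$ is closed.

**Key observation 1.** *Suppose an attack leaves at most $\sqrt n$ non-null points, at least one of them the attacker's. Then the attacker owns a point of every kernel of $N$.*

Suppose $E(N)\neq\varnothing$. Given a kernel $C$, give weight 0 to null points and weight
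$$\max\Big\{\lambda,\ \frac{\mathbf 1\{i\in C\}}{2\sqrt n}\Big\}\tag{1}$$
to each $i\in E(N)$, where $\lambda$ makes the weights sum to 1. Let $\omega^N$ be the average of these weight vectors over all kernels. Set $\omega^N=0$ if $E(N)=\varnothing$. The valuation in (b) pays $U(N)\,\omega^N(S)$ to the group $S$.

### 3.2 Record Group Shapley Value (RGSV)

Faithfulness says that splitting changes nothing, whereas deterrence needs only that splitting never helps. The following procedure uses this freedom.

> **Algorithm 1: One run of RGSV**
>
> 1. Order the points of $N$ uniformly at random. Set the pool $D=\varnothing$ and the record $R=0$.
> 2. For each point $i$ in turn, let $S$ be its group.
>    - Make a *trial* by evaluating $U(D\cup S)$. If it exceeds $R$, pay the excess to $S$ and set $R=U(D\cup S)$.
>    - If $i$ is the last point of $S$, add $S$ to $D$.

RGSV is the expected payment. Ranking groups by their last points resembles Moulin's split-proof proportional scheduling [13]. Here every point also gives its group a chance to break the record.

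**Theorem 2.** *RGSV is an attack-proof valuation, and it equals Data Shapley when all groups are singletons. With $K$ groups, one run evaluates $U$ on at most $\min\{n,K(K+1)/2\}$ sets, each a union of groups.*

Say that a group *wins the level* $\theta\in[0,U(N))$ if it makes the first trial with value above $\theta$. Let $\Theta(S)$ be the set of levels won by $S$. The payment to $S$ in the run is the length $|\Theta(S)|$.

**Key observation 2.** *Fix the order of the points. Every level won by one of the attacker's shells would have been won by the attacker reporting honestly.*

The guarantee therefore holds for each order, so Monte Carlo error does not weaken it.

Any two of three defenses can now be combined:

- GSV resists withholding and is junk-invariant.
- FGSV resists shells and is junk-invariant.
- RGSV resists shells and withholding.

By Theorem 1(a), no valuation has all three.

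### 3.3 Keeping FGSV on submodular utilities

RGSV can strongly favor large owners. This is unavoidable for a shell-proof extension of Data Shapley that never looks inside a group.

**Proposition 2.** *Suppose a valuation equals Data Shapley on singleton partitions, never rewards splitting, and depends on $U$ only through unions of groups. Fix $\alpha\in(0,1)$ and let $U(X)=|X|/n$ on $N=[n]$. Then a group of $\lfloor\alpha n\rfloor$ points competing with singletons receives $1-o(1)$.*

With access to arbitrary subsets, we can pay this group its proper share. Following the maximin construction of von Neumann and Morgenstern [14], let
$$V^N(S)=\max_{S'\subseteq S}\ \min_{T\subseteq N\setminus S}\ \mathrm{FGSV}^{S'\cup T}(S').$$
This is the FGSV payment that $S$ can secure whatever the others withhold. We pay these amounts first and let Algorithm 1 distribute the remaining levels:
$$\nu_\Pi(S)=V^N(S)+\mathbb E\,\Big|\Theta(S)\cap\Big[\sum_{T\in\Pi}V^N(T),\infty\Big)\Big|.\tag{2}$$

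**Theorem 3.** *Formula (2) defines an attack-proof valuation that equals FGSV whenever $U$ is submodular on $N$.*

Unanimity utilities are supermodular, so Theorem 1(a) rules out the corresponding statement for supermodular utilities.

### 3.4 Computational complexity

A valuation has *cost at most $q$* if it is the expected output of a randomized algorithm that makes at most $q$ utility evaluations and returns nonnegative payments summing to $U(N)$. Both FGSV, by permutation sampling, and RGSV have cost at most $n$.

Say that $U$ has *rank $d$* if every set $X$ has a subset of at most $d$ points with utility $U(X)$. An example is the performance of the best prompt built from at most $d$ submitted examples. Every utility has rank $n$.

**Theorem 4.**

(a) *There is a faithful valuation of cost at most $n+1$ whose incentive ratio on rank-$d$ utilities is at most $d$, for every $d$.*

(b) *On rank-$d$ utilities, every faithful valuation has incentive ratio at least $md/(m+d-1)$, where $m=\lfloor n/d\rfloor$. This tends to $d$ as $n\to\infty$.*

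(c) *Let $h=\lfloor n/2\rfloor$ and $1\le w\le h$. Every faithful valuation of cost at most $\binom{h-1}{w-1}$ has incentive ratio at least $h/(4w)$.*

Take $d=n$ in (a) and $w=\lfloor c\rfloor+2$ in (c). For each fixed $c>1$, the optimal ratio at cost $n^c$ is then $\Theta(n)$.

**Theorem 5.** *A valuation that equals FGSV on all submodular utilities and never rewards withholding has cost $2^{\Omega(n)}$.*

Formula (2) can be evaluated from $2^n$ utility values. Hence the cost of repairing FGSV as in Theorem 3 is $2^{\Theta(n)}$.

## 4 Application to a two-arm trial

One owner holds treated outcomes distributed as $\mathcal N(\mu+\tau,1)$, and another holds control outcomes distributed as $\mathcal N(\mu,1)$. The effect $\tau$ has a standard normal prior, and $\mu$ has a flat prior. Let the utility of $a$ treated and $b$ control outcomes be the reduction in the posterior variance of $\tau$:
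$$\bar U(a,b)=\frac{ab}{ab+a+b},\qquad \bar U(0,0)=0 .$$

**Under FGSV.** Here $U^*=1$ and $L=2$. The posterior variance is at least $1/(1+\min\{a,b\})$. By Proposition 1(b), its expectation is bounded away from zero over all equilibria, however much data the owners hold.

One equilibrium is explicit. Against a single control outcome, submitting $a$ treated outcomes earns
$$\bar U(a,1)-\frac1{a+1}\sum_{j=0}^a\bar U(j,1)=\frac1{2(a+1)}\sum_{j=0}^a\frac1{2j+1}-\frac1{2(2a+1)} .$$
For $a=1,2,3,4$ this equals $1/6$, $7/45$, $29/210$ and $194/1575$. The first term on the right decreases in $a$ and is below $1/6$ at $a=5$. So one observation from each owner is a Nash equilibrium, with posterior variance $2/3$.

**Under RGSV.** The owner of the last point collects the whole utility. The first owner therefore expects $\frac a{a+b}\bar U(a,b)$, which increases in $a$. Submitting everything is dominant, and the posterior variance then tends to zero as both samples grow.

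## 5 Conclusion and discussion

Faithfulness forces a reward for withholding of order $\sqrt n$, or of order $n$ at polynomial cost. The weaker requirement that shells never gain forces no such reward.

The faithful valuations in Theorems 1 and 4 show that the lower bounds are tight in order. We do not propose them for practical use. RGSV is cheap to compute, but it rewards mergers and padding with null points. It therefore suits markets in which records are authenticated and ownership is not. None of our results addresses the copier attack discussed in [1, 11].

We have not determined the optimal constant in Theorem 1, which lies asymptotically between $1/2$ and $2$. We also do not know whether Theorem 4(c) is tight at superpolynomial costs.

## A Proofs

In an attack, $G$ denotes the attacker's group, $S$ its submitted points, $W=G\setminus S$ its withheld points, and $M=N\setminus W$ the new submitted set. A utility specified on $N$ is extended to $[n]$ by $X\mapsto U(X\cap N)$. We generate random orders by giving the points independent uniform arrival times in $[0,1]$. We use three elementary facts.

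**(F1)** $\mathrm{SV}^N(i)$ is the expected marginal contribution of $i$ to the earlier points of $N$. It is therefore nonnegative, and deleting other points that are null in $N$ does not change it. If $U$ is submodular on $N$, then $\mathrm{SV}^M(i)\ge\mathrm{SV}^N(i)$ for $i\in M\subseteq N$ (compare [15]).

**(F2)** If $M\subseteq N$, then $E(M)\subseteq E(N)$. Deleting null points one at a time gives $U(X)=U(X\cap E(M))$ for $X\subseteq M$. Hence $E(M)$ is closed.

**(F3)** A valuation is faithful exactly when $\nu_\Pi(S)=p^N(S)$, where $p^N$ is its payment vector on the singleton partition. Sufficiency is clear. For necessity, as in [1], apply efficiency to the partition consisting of $S$ and singletons.

### A.1 Proof of Proposition 1

(a) Partition $[n]$ into $A$ and $A'$ with $|A|=\lceil n/2\rceil$. Let $U(X)=1$ if $X$ meets $A$ and contains $A'$, and $U(X)=0$ otherwise. The pivotal point lies in $A$ exactly when all of $A'$ precedes all of $A$. So $A$ receives $1/\binom n{|A|}\le(n+1)/2^n$. By submitting one point it receives $1/(|A'|+1)\ge1/(n+1)$.

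(b) Fix a small $\eta>0$ and put $\bar U_k(j)=\sup\{\bar U(s):s_k=j\}$. Since $\bar U_k(j)\uparrow U^*$, we can choose $a$ with $\bar U_k(a)-\bar U_k(0)\ge\ell_k-\eta$ for all $k$.

Let owner $k$ submit $a$ points, and let the smallest of the other submissions tend to infinity. The number of points of each other owner that precede the first point of $k$ tends to infinity in probability. By monotonicity, the marginal contribution of the $j$-th point of $k$ converges in probability to $\bar U_k(j)-\bar U_k(j-1)$. By boundedness, its expectation converges too. So for some $B\ge a$, every owner $k$ earns at least $\ell_k-2\eta$ by submitting $a$ points whenever all others submit at least $B$.

Let $P=\mathbb P(\min_ks_k\ge B)$ at an equilibrium. If $P>0$, every owner has enough points to make this deviation. Payments are nonnegative, so owner $k$ earns at least $P(\ell_k-2\eta)$ at the equilibrium. Summing over $k$ gives $U^*\ge P(L-2K\eta)$, which proves the claim for small $\eta$. ∎

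### A.2 Proof of Theorem 1

For $i\in N$ define
$$v_i^N=\min_{i\in M\subseteq N}\mathrm{SV}^M(i),\qquad \Delta_N=U(N)-v^N(N)\ge0 .$$
For $i\in M\subseteq N$ put $x_i^M=v_i^M-v_i^N$. This is nonnegative and can only grow as $M$ shrinks. With $W=N\setminus M$, we have
$$x^M(M)+\Delta_M=U(M)-v^N(M)\le\Delta_N+v^N(W).\tag{3}$$
The upper bounds use two lemmas, proved in Section A.2.1.

**Lemma 1.** *If $S$ meets $E(M)$ in an attack, then $\omega^N(G)\ge1/(2n)$ and $\omega^M(S)\le2\sqrt n\,\omega^N(G)$.*

**Lemma 2.** *There is a vector $c\ge0$ with $c(N)\le4\Delta_N$ such that, for all disjoint $S,W\subseteq N$,*
$$c(S\cup W)\ge x^{N\setminus W}(S)-2v^N(W).\tag{4}$$

**Proof of (a).** Let $K=\lfloor\sqrt n\rfloor$, and assume $K\ge2$ since otherwise the claim is trivial. Owner $k\in[K]$ holds a block $A_k$ of $K-1$ points and one further point $z_k$. Put
$$T_k=A_k\cup\{z_l:l\ne k\},\qquad U(X)=\mathbf 1\{X\supseteq T_k\text{ for some }k\}.$$
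Some owner $k$ receives at most $1/K$. Let it withhold $z_k$ and split $A_k$ into singletons. Every $T_l$ with $l\ne k$ contains $z_k$, so the utility on $M$ is $\mathbf 1\{X\supseteq T_k\}$. The attacker holds exactly half of $T_k$. It receives $1/2$ under each hypothesis:

- If the valuation is faithful, use (F3). The vector $p^M$ vanishes off $T_k$ and is constant on $T_k$ by symmetry.
- If it is junk-invariant, delete the null blocks $A_l$, $l\neq k$. What remains is $2K-2$ symmetric singletons.
- If it equals FGSV on unanimity utilities, the claim is immediate.

So the incentive ratio is at least $K/2$.

For the statement about best responses after Theorem 1, let $K\ge3$ and $\delta=3/K$, and use the utility $\delta U+(1-\delta)\mathbf 1\{X\supseteq N\}$. Under a faithful valuation, some owner earns at most $1/K$ from every report that withholds nothing. The attack above earns it $\delta/2>1/K$. Thus each of its best responses withholds a point, leaving utility at most $\delta$.

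**Proof of (b).** The vector $p^N=U(N)\omega^N$ is nonnegative, sums to $U(N)$ and vanishes on null points. Its definition uses no labels and involves only the restriction of $U$ to $E(N)$. It therefore defines a faithful, junk-invariant valuation. If $S$ misses $E(M)$, the attack earns nothing. Otherwise Lemma 1 and $U(M)\le U(N)$ give $p^M(S)\le2\sqrt n\,p^N(G)$.

**Proof of (c).** Let $c^N$ be the unique vector of least Euclidean norm satisfying Lemma 2. By (F1), the right side of (4) is unchanged when null points of $N$ are removed from $S$ and $W$. So $c^N$ vanishes on null points and depends only on the restriction of $U$ to $E(N)$. Put $\kappa=1/(8\sqrt n)$ and
$$p^N=v^N+\kappa c^N+\big(\Delta_N-\kappa c^N(N)\big)\,\omega^N .$$
Since $\kappa c^N(N)\le\Delta_N/(2\sqrt n)$, this defines a faithful, junk-invariant valuation with
$$p^N\ge v^N+\kappa c^N+\tfrac12\Delta_N\omega^N.\tag{5}$$
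If $U$ is submodular on $N$, then $v^N=\mathrm{SV}^N$ by (F1). In that case $\Delta_N=0$ and $p^N=\mathrm{SV}^N$.

Now consider an attack, where we may again assume that $S$ meets $E(M)$. The vector $p^M-v^M$ is nonnegative with total $\Delta_M$. So $p^M(S)=v^M(S)+r\Delta_M$ for some $r\in[0,1]$ satisfying
$$r\le\frac1{2\sqrt n}+\omega^M(S)\le3\sqrt n\,\omega^N(G).$$
The last step uses both parts of Lemma 1. By (4) and (3),
$$v^M(S)\le v^N(S)+2v^N(W)+c^N(G),\qquad r\Delta_M\le v^N(W)+r\Delta_N .$$
Adding these and using (5) gives
$$p^M(S)\le3v^N(G)+c^N(G)+3\sqrt n\,\Delta_N\omega^N(G)\le8\sqrt n\,p^N(G).\qquad∎$$

#### A.2.1 Technical lemmas for Theorem 1

**Proof of Lemma 1.** At $\lambda=0$ the weights (1) sum to at most $1/2$. Their sum is convex, nondecreasing and unbounded in $\lambda$, so the normalizing $\lambda$ is unique. It satisfies $|E(N)|\lambda\le1\le n\lambda+1/2$, that is,
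$$\frac1{2n}\le\lambda\le\frac1{|E(N)|}.$$
By (F2), $G$ meets $E(N)$, so $\omega^N(G)\ge1/(2n)$.

Suppose $|E(M)|>\sqrt n$. Then every $i\in E(M)$ has $\omega_i^M\le1/\sqrt n\le2\sqrt n\,\omega_i^N$. Summing over $S\cap E(M)$ proves the claim.

Suppose $|E(M)|\le\sqrt n$, and let $C$ be a kernel of $N$. If $C$ misses $W$, then $C\subseteq M$, so $C=E(C)\subseteq E(M)$. The set $E(M)$ is closed and has size at most $\sqrt n$. Maximality therefore gives $C=E(M)$, which meets $S$. So every kernel meets $G$, which is Key observation 1. Hence $\omega^N(G)\ge1/(2\sqrt n)$, while $\omega^M(S)\le1$. ∎

**Proof of Lemma 2.** Index by $j$ the disjoint pairs $(S_j,W_j)$ with $G_j=S_j\cup W_j\neq\varnothing$. By linear programming duality, it suffices to prove
$$\sum_jy_j\big(x^{N\setminus W_j}(S_j)-2v^N(W_j)\big)\le4\Delta_N\tag{6}$$
for all $y\ge0$ such that $\sum_{j:\,i\in G_j}y_j\le1$ for every $i$.

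Select each index $j$ independently with probability $y_j/2$. Let $W^*$ be the union of the selected sets $W_j$, and let $M^*=N\setminus W^*$.

For $i\in S_j$, consider the event that $j$ is selected and no other index $l$ with $i\in G_l$ is selected. By the union bound, its probability is at least $(y_j/2)(1/2)$. On this event $i\in M^*\subseteq N\setminus W_j$, so $x_i^{M^*}\ge x_i^{N\setminus W_j}$. For fixed $i$, these events are disjoint over $j$. Together with (3), this gives
$$\frac14\sum_jy_j\,x^{N\setminus W_j}(S_j)\le\mathbb E\,x^{M^*}(M^*)\le\Delta_N+\mathbb E\,v^N(W^*)\le\Delta_N+\frac12\sum_jy_j\,v^N(W_j).$$
Rearranging gives (6). ∎

### A.3 Proof of Theorem 2

The last trial evaluates $U(N)$, which is the largest possible value. So the payments sum to $U(N)$. They are nonnegative, and their expectations are invariant under relabelling.

A nonempty pool $D$ was itself evaluated just before its latest group joined, so $U(D)\le R$ at all times. A null group $S$ has $U(D\cup S)=U(D)$ and is therefore never paid.

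If all groups are singletons, the trials are the successive prefixes of the order, and each point receives its marginal contribution. In general there is one trial per point. A pool of $j$ groups gives rise to at most $K-j$ distinct trial sets, for a total of at most $K(K+1)/2$.

It remains to prove Key observation 2. Use the same arrival times in the honest and attacked runs. Let $D(t)$ be the union of the *other owners'* groups that are complete before time $t$. It is the same in both runs. Suppose a shell wins the level $\theta$ at time $t$, on the arrival of a point $i\in S$.

The winning trial set is contained in $D(t)\cup G$, which is the trial set of $G$ at time $t$ in the honest run. So that honest trial has value above $\theta$.

Now take a trial by another group $T$ at a time $t'<t$. In the honest run $G$ is not yet complete, because $i$ has not arrived. The trial set is therefore $D(t')\cup T$. This is contained in the trial set at time $t'$ in the attacked run, whose value is at most $\theta$.

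Hence the first honest trial above $\theta$ belongs to $G$. The shells win disjoint subsets of $\Theta(G)$, so together they receive at most $|\Theta(G)|$. ∎

### A.4 Proof of Proposition 2

Let $G$ be the large group and $m=|G|$. For a set $X$, write $a=|X\cap G|$ and $b=|X\setminus G|$, and define
$$U'(X)=\operatorname{median}\Big\{\frac bn,\ \frac am,\ \frac{b+m}n\Big\}.$$
This utility is monotone and agrees with $U$ when $a\in\{0,m\}$. So $G$ receives the same payment under $U$ and $U'$. Since splitting into singletons does not help, that payment is at least the FGSV of $G$ under $U'$.

Fix $\eta>0$, and let $X$ be the set of points that have arrived by time $t$. By the Glivenko–Cantelli theorem, the three arguments of the median converge uniformly in probability to $(1-\alpha)t$, $t$ and $(1-\alpha)t+\alpha$. With probability tending to one, the median is thus $a/m$ throughout $[\eta,1-\eta]$. All increments of $U'$ in that interval then go to $G$, and they total $1-2\eta-o(1)$. The other increments are nonnegative. Let $\eta\to0$. ∎

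### A.5 Proof of Theorem 3

**Formula (2) is a valuation.** The function $V^N$ is nonnegative and vanishes on null groups. It is also superadditive. Indeed, let $S_1,S_2$ be disjoint, with maximizers $S_1',S_2'$. For every $T\subseteq N\setminus(S_1\cup S_2)$, the FGSV of $S_j'$ in $S_1'\cup S_2'\cup T$ is at least $V^N(S_j)$. So $V^N(S_1\cup S_2)\ge V^N(S_1)+V^N(S_2)$.

It follows that $\sum_{T\in\Pi}V^N(T)\le V^N(N)=U(N)$. The sets $\Theta(T)$ partition $[0,U(N))$, so (2) is efficient. Symmetry and the null player axiom follow as in Theorem 2.

**It is attack-proof.** Let $V=V^N(G)$, and let $O$ be the sum of $V^N$ over the other groups. Let $V'$ and $O'$ be the sums of $V^M$ over the shells and over the other groups, respectively.

Since $M\setminus S=N\setminus G$, superadditivity gives $V'\le V^M(S)\le V$. For each other group, the minimum defining $V^M$ runs over fewer sets than the one defining $V^N$, so $O'\ge O$. By Key observation 2, for every order the shells receive at most
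$$V'+\big|\Theta(G)\cap[V'+O,\infty)\big|\le V'+(V-V')+\big|\Theta(G)\cap[V+O,\infty)\big|.$$
The right side is the honest payment for that order.

**Submodular utilities.** By (F1), the minimum in $V^N(S)$ is attained at $T=N\setminus S$. For this $T$,
$$\mathrm{FGSV}^{S'\cup T}(S')=U(S'\cup T)-\mathrm{FGSV}^{S'\cup T}(T).$$
By monotonicity and (F1), this is nondecreasing in $S'$. So FGSV is attack-proof on submodular utilities, and $V^N(S)=\mathrm{FGSV}^N(S)$. These values sum to $U(N)$, so the second term of (2) vanishes. ∎

### A.6 Proof of Theorem 4

(a) Scan $N$ in random order, deleting each point whose deletion keeps the utility equal to $U(N)$. Divide $U(N)$ equally over the remaining set $A(N)$. If that set is empty, then $U(N)=0$ and nothing is paid. The scan takes at most $n+1$ evaluations.

By monotonicity, $A(N)$ has the lexicographically smallest indicator vector, in scan order, among subsets of $N$ with utility $U(N)$. In particular it is inclusion-minimal. So it contains no null point, and it has at most $d$ points if $U$ has rank $d$. The expected payments form a faithful valuation.

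Fix the order and an attack. If $A(N)$ misses $W$, then $U(M)=U(N)$ and $A(M)=A(N)$, so the attacker's payment is unchanged. Otherwise the honest payment is at least $U(N)/d$, while the attack earns at most $U(N)$.

(b) Take $m$ disjoint blocks of $d$ points, and let $U(X)$ indicate that $X$ contains a block. This utility has rank $d$. Let $G$ consist of a uniformly random block and one uniformly random point from each other block. Every point lies in $G$ with probability $(m+d-1)/(md)$. By (F3), some such $G$ receives at most this amount.

Let $G$ withhold its points in the other blocks. All remaining points outside its own block become null, so it receives 1.

(c) This proof and the next use the standard method of hiding a random set from a value oracle, as in [16]. Partition $N=[n]$ into $H$ and $S$ with $|H|=h$, and let
$$U_0(X)=\mathbf 1\{|H\setminus X|<w\}.$$
For a $w$-subset $W\subseteq H$, let $U_W$ equal $U_0$ except that $U_W(N\setminus W)=1$. Both utilities are monotone.

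Choose $W$ uniformly. Run the algorithm on the singleton partition with the same random seed for $U_0$ and $U_W$. The runs differ only if the first one queries $N\setminus W$. This has probability at most $\binom{h-1}{w-1}/\binom hw=w/h$.

Under $U_0$ the points of $S$ are null, so $S\cup W$ receives $w/h$ on average over $W$. Outputs lie in $[0,1]$. Hence for some $W$, the group $G=S\cup W$ receives at most $2w/h$ under $U_W$.

If $G$ withholds $W$, the utility on $M$ is $\mathbf 1\{X=M\}$. By symmetry and (F3), it then receives $|S|/|M|\ge1/2$. ∎

### A.7 Proof of Theorem 5

Let $m=\lfloor n/21\rfloor$, and take two groups $G$ and $T$ of sizes $11m$ and $10m$. Write $a=|X\cap G|$ and $b=|X\cap T|$, and define
$$U_0(X)=F(a,b),\qquad F(a,b)=b+\min\{2a+b,\,25m\}.$$
This utility is monotone and submodular, with $U_0(N)=35m$. By the law of large numbers, $2a+b$ reaches $25m$ at time $25/32+o(1)$. Each earlier point of $G$ contributes 2, and each later one contributes 0. So under $U_0$ the valuation pays $G$ its FGSV, which is $(275/16+o(1))m$.

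For an $m$-subset $W\subseteq G$, define
$$U_W(X)=\begin{cases}F(a,b)&\text{if }X\cap W\ne\varnothing,\\ \min\{F(a,b),F(b,a)\}&\text{otherwise.}\end{cases}$$
Both branches are monotone, the first dominates the second, and the first applies on an upward closed family. So $U_W$ is monotone.

If $G$ withholds $W$, the two groups become symmetric and share $F(10m,10m)=35m$ equally. Withholding is not rewarded, so $G$ must receive at least $35m/2$ under every $U_W$.

If $a+2b\le25m$, then $F(b,a)=2a+2b\ge F(a,b)$. Since $b\le10m$, the utilities $U_W$ and $U_0$ can differ at $X$ only if $a>5m$ and $X$ misses $W$. For fixed $X$ and uniform $W$, this has probability at most $(6/11)^m$.

Suppose the valuation has cost at most $q$. Runs on $U_0$ and $U_W$ with a common seed differ with probability at most $q(6/11)^m$, and their payments lie in $[0,35m]$. Therefore
$$\frac{35}2\le\frac{275}{16}+o(1)+35\,q\Big(\frac6{11}\Big)^m .$$
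This gives $q\ge\big(\tfrac1{112}-o(1)\big)(11/6)^m=2^{\Omega(n)}$. ∎
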